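\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}

\begin{document}
\title{A Short Proof of Single Graph Generalization\\ under Multi-fidelity Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{he2021} bound the generalization gap of a stable algorithm trained on one graph with weakly dependent vertices. We give a short proof of their inequality, with the same constants, that imports only the Azuma--Hoeffding inequality. The vertices are revealed in a greedily chosen order, and one lemma about this order controls both the mean and the tail of the gap. The printed theorem needs two corrections, and we give a counterexample for each. \textbf{(1)} Dobrushin's coefficient $\alpha$ must have its usual meaning, a sum of influences. \textbf{(2)} The inequality can fail when $\alpha$ and the failure probability $\delta$ are both close to $1$. We prove it whenever $\delta\le 7/8$ or $\alpha\le 1/2$, as a consequence of a bound that holds for all $\alpha,\delta<1$ and has half the deviation term.
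\end{abstract}

\section{Introduction}
In graph representation learning, the label of a vertex is predicted from the features in its receptive field. The training set is often a single graph, so generalization has to come from averaging over dependent vertices. The main theorem of \citet[Theorem 1]{he2021} gives such a guarantee under Dobrushin's condition, for algorithms with multi-fidelity stability.

Their proof has two parts. The tail of the gap is handled by a quoted concentration theorem for Gibbs fields. The mean is handled by replacing the data in a receptive field and treating the removed data as a test point. This second step is valid for independent vertices, but under dependence the resulting estimate is false. We know of no other proof of the theorem.

We treat both parts with one martingale. The contributions are as follows:
\begin{compactenum}
\item We prove the inequality from one elementary lemma, whose proof is two short arguments. No theorem about Gibbs fields is quoted, and no coupling is constructed.
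\item We show that the statement is false as printed, so it cannot be proved verbatim. With the standard Dobrushin coefficient, we recover it unchanged at every confidence level of at least $12.5\%$. Nothing further is assumed about the algorithm, the receptive fields or the marginals.
\item We give a corrected bound that is valid at all confidence levels.
\end{compactenum}

\section{Related Work}
Uniform stability is due to \citet{bousquet2002}. Our first step is their exchange of training and test data, applied to a whole receptive field as in \citet{he2021}.

A second line of work concerns concentration under Dobrushin's condition. The inequality quoted by He and Bruna is stated in \citet{dagan2019} under a bound on the row sums of the influence matrix. The results it is attributed to assume more: \citet{kulske2003} also bounds the column sums, and \citet{chatterjee2005} bounds the spectral norm. Recently, \citet[Lemma 3.1]{chen2026} used the Poisson equation of the Gibbs sampler to obtain the variance proxy $\frac14c^\top(\mathrm{Id}-I)^{-1}c$, where $I$ is the influence matrix and $c$ is the vector of bounded differences. This gives the required tail when all $c_i$ are equal. Receptive fields of different sizes give unequal $c_i$, and the row sums of a nonsymmetric matrix do not bound its quadratic form by a dimension-free multiple of $\|c\|_2^2$.

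Our method belongs to the martingale approach of \citet{kulske2003}, \citet{chazottes2007} and \citet{kontorovich2016}. Part (b) of our lemma is a case of Dobrushin's comparison theorem, and we include its classical proof by repeated single-site averaging \citep{dobrushin1970,follmer1982}. A greedy deletion of sites with small column sums appears, for another purpose, in \citet[Lemma 4.2]{chen2026}. What we have not found in earlier work is the deletion rule behind part (a), which compares a column sum with the corresponding row sum, and its use for the mean and the tail together.

\section{Preliminaries}
\subsection{Problem Formulation}
The vertex set is $\V=\{1,\dots,N\}$. Vertex $i$ carries a feature and a label $Z_i=(X_i,Y_i)$, with values in a Borel subset $\mathsf Z$ of a Euclidean space. The sample $Z=(Z_1,\dots,Z_N)$ has law $\mathbb D$, and we write $Z_1^k=(Z_1,\dots,Z_k)$. The receptive fields $\Xi(i)\subseteq\V$ satisfy $i\in\Xi(i)$ and $i\in\Xi(j)\Leftrightarrow j\in\Xi(i)$. Put
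\[
d_i=|\Xi(i)|/N,\qquad \bar d=\sum_i d_i\ge1 .
\]
By symmetry, $d_i$ is also the fraction of receptive fields that contain $i$.

\subsection{Notations in Learning Theory}
The algorithm maps a sample $z$ to a hypothesis $h_z$. Let $\ell_j(z,w)\in[0,B]$ be the loss of $h_z$ at vertex $j$ of a sample $w$. This function is measurable and depends on $w$ only through the coordinates in $\Xi(j)$. With $W\sim\mathbb D$, the generalization gap is
\[
\Phi(z)=R(h_z)-\widehat R_z(h_z)=\frac1N\sum_j\big(\E\,\ell_j(z,W)-\ell_j(z,z)\big).
\]
For a bounded function $f$ on $\mathsf Z^N$, let $\Delta_if$ be the supremum of $|f(z)-f(z')|$ over pairs that differ only at $i$. We write $\nu f=\int f\,d\nu$.

\subsection{Weak Dependency}
Fix versions $\kappa_i(\cdot\mid z_{-i})$ of the law of $Z_i$ given the other coordinates.
\begin{definition}[Dobrushin's condition]\label{def:dob}
Let $I_{ii}=0$. For $j\neq i$, let $I_{ij}$ be the supremum of $|\kappa_i(A\mid z_{-i})-\kappa_i(A\mid z'_{-i})|$ over events $A$ and pairs $z,z'$ that differ only at $j$. Dobrushin's condition holds with coefficient $\alpha$ if
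\[
\alpha=\max_i\sum_jI_{ij}<1 .
\]
\end{definition}
This is the standard definition; see \citet{dagan2019}. \citet{he2021} print $\max_{i,j}I_{ij}$ in its place. They also allow $\alpha=1$, where their bound is vacuous.

\section{Multi-fidelity Stability}
\begin{definition}[Multi-fidelity stability, after \citealp{he2021}]
The algorithm has type-1 stability $\beta_1$ and type-2 stability $\beta_2$, where $0\le\beta_1\le\beta_2$, if for all $i,j,w$ and all $z,z'$ that differ only at $i$,
\[
|\ell_j(z,w)-\ell_j(z',w)|\le
\begin{cases}\beta_1&\text{if }i\notin\Xi(j),\\ \beta_2&\text{if }i\in\Xi(j).\end{cases}
\]
\end{definition}

\begin{theorem}[Single Graph Generalization]\label{thm:main}
Suppose that $\mathbb D$ satisfies Dobrushin's condition with coefficient $\alpha$ and that the algorithm has stabilities $\beta_1,\beta_2$. For $\delta\in(0,1)$ put
\[
c_i=(2-2d_i)\beta_1+d_i(\beta_2+B),\qquad
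t_\delta=\sqrt{2\sum_{i=1}^Nc_i^2}\;\sqrt{\frac{\log(1/\delta)}{1-\alpha}} .
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
R(h_Z)\le\widehat R_Z(h_Z)+\bar d\beta_2+\frac{\alpha}{1-\alpha}\,\bar d\beta_1+\frac{t_\delta}{2}.
\end{equation}
If $\delta\le7/8$ or $\alpha\le1/2$, then on the same event
\begin{equation}\label{eq:old}
R(h_Z)\le\widehat R_Z(h_Z)+2\bar d\beta_2+t_\delta .
\end{equation}
\end{theorem}

Inequality \eqref{eq:old} is exactly the one in \citet[Theorem 1]{he2021}. The next result shows that both corrections to their statement are needed.

\begin{proposition}[Counterexamples]\label{prop:false}
\leavevmode
\begin{compactenum}
\item If $\alpha$ is taken to be $\max_{i,j}I_{ij}$, then for every $\delta\in(0,1)$ there is an instance with $\alpha\le1/2$ in which \eqref{eq:old} fails with probability greater than $\delta$.
\item Under Definition~\ref{def:dob}, there are an instance and a $\delta\in(0,1)$ for which \eqref{eq:old} fails with probability greater than $\delta$.
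\end{compactenum}
\end{proposition}

\begin{remark}
Suppose a $\mu$-uniformly stable algorithm is trained on $m$ independent graphs. Their disjoint union has the same $\alpha$ and $\bar d$, with $d_i/m$ in place of $d_i$, and we may take $\beta_1=\beta_2=\mu$. Replacing $\ell_j$ by $B-\ell_j$ reverses the sign of the gap. Thus \eqref{eq:new} gives the $m$-graph bound of \citet[Theorem 2]{he2021} with the deviation term halved and with $\bar d\mu/(1-\alpha)$ in place of $N\mu$. They list the removal of this factor $N$ as an open problem.
\end{remark}

\section{Discussion}
\subsection{Limitations}
The bounds keep a term of order $\sqrt N\beta_1$, so they are informative only when $\beta_1$ is small compared with $B/\sqrt N$.

\subsection{Open Problems}
By Proposition~\ref{prop:false}, the threshold $7/8$ cannot be raised to $1$. We have not determined its best value, nor the largest $\alpha$ for which \eqref{eq:old} holds at every $\delta$.

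\section{Conclusion}
With the vertices in a suitable order, single graph generalization follows from the two basic facts about martingale increments. Their boundedness gives the tail of the gap, and their orthogonality gives its mean.

\section{Appendix}
\subsection{Literature of Martingales}
We use the following standard inequality; see \citet{mcdiarmid1989} or \citet[Theorem 4.1]{kontorovich2016}.
\begin{theorem*}[Azuma--Hoeffding]
Let $M_0,\dots,M_N$ be a martingale and $r_1,\dots,r_N$ constants. Suppose that, given the past, $M_k$ almost surely lies in an interval of length $r_k$. Then, with probability at least $1-\delta$,
\[
M_N\le M_0+\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_kr_k^2}.
\]
\end{theorem*}

\subsection{The Ordering Lemma}
Let $K_if$ be the average of $f$ over the $i$-th coordinate with respect to $\kappa_i$. Let $\nu_k$ be the conditional law of $Z$ given $Z_1^k$, so that $\nu_0=\mathbb D$ and $\nu_N$ is the point mass at $Z$. For almost every value of $Z_1^k$, the measure $\nu_k$ is carried by samples with that prefix and, by the tower property, is invariant under $K_i$ for all $i>k$. We discard the exceptional values.

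\begin{lemma}\label{lem}
After renumbering the vertices, there are vectors $p_1,\dots,p_N\in[0,1]^N$ with $p_k(k)=1$ such that:
\begin{compactenum}[(a)]
\item Every row sum of the symmetric matrix $\Gamma=\sum_kp_kp_k^\top$ is at most $1/(1-\alpha)$.
\item If $\nu_k,\nu_k'$ correspond to two values of $Z_1^k$ that differ only at $k$, then for every bounded measurable $f$,
\[
|\nu_kf-\nu_k'f|\le\sum_ip_k(i)\,\Delta_if .
\]
\end{compactenum}
\end{lemma}

\begin{proof}
(a) Consider the walk on $\V$ that jumps from $i$ to $j$ with probability $I_{ij}$ and dies with the remaining probability, which is at least $1-\alpha$. For $S\subseteq\V$, kill it also as soon as it is outside $S$. Let $G_S(i,j)$ be the expected number of visits to $j$ from $i$, time $0$ included. The expected lifetime $\tau_S(i)=\sum_jG_S(i,j)$ is at most $1/(1-\alpha)$, and is $0$ for $i\notin S$.

The row sums and the column sums of $G_S$ have the same total. Hence every nonempty $S$ contains a vertex $k$ with
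\[
\sum_jG_S(j,k)\le\tau_S(k).
\]
Starting from $S=\V$, repeatedly delete such a vertex, and number the vertices in order of deletion. Thus $k$ is chosen from $S_k=\{k,\dots,N\}$.

Let $p_k(i)$ be the probability that the walk from $i$, killed outside $S_k$, visits $k$. Then $p_k(k)=1$ and $\sum_jp_k(j)\le\sum_jG_{S_k}(j,k)\le\tau_{S_k}(k)$. Deleting $k$ removes exactly the part of the walk from its first visit to $k$ onwards. By the Markov property, $\tau_{S_k}(i)-\tau_{S_{k+1}}(i)=p_k(i)\tau_{S_k}(k)$. Therefore
\[
\sum_j\Gamma_{ij}=\sum_kp_k(i)\sum_jp_k(j)\le\sum_k\big(\tau_{S_k}(i)-\tau_{S_{k+1}}(i)\big)=\tau_\V(i)\le\frac1{1-\alpha}.
\]

(b) Put $[f]=\sum_jp_k(j)\Delta_jf$ and $s(f)=\sum_{j>k}\Delta_jf$. Samples from the two laws agree on the first $k-1$ coordinates, so
\begin{equation}\label{eq:crude}
|\nu_kf-\nu'_kf|\le\Delta_kf+s(f)\le[f]+s(f).
\end{equation}
If $k=N$ we are done. Otherwise let $i>k$. We have $\Delta_iK_if=0$. For $j\ne i$ we have $\Delta_jK_if\le\Delta_jf+I_{ij}\Delta_if$, because changing $z_j$ moves the integrand by at most $\Delta_jf$ and moves $\kappa_i$ by at most $I_{ij}$ in total variation. Conditioning on the first step of the walk gives $\sum_jI_{ij}p_k(j)=p_k(i)$. Hence
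\[
[K_if]\le[f],\qquad s(K_if)\le s(f)-(1-\alpha)\Delta_if .
\]
Now repeatedly replace $f$ by $K_if$, where $i>k$ maximizes $\Delta_if$. The left side of \eqref{eq:crude} does not change and $[f]$ does not increase. Each step multiplies $s(f)$ by at most $1-(1-\alpha)/N$, so $s(f)\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Number the vertices as in Lemma~\ref{lem}.

\paragraph{Reduction to training losses.}
Let $g_j(z)=\ell_j(z,z)\in[0,B]$. Type-1 stability gives $\Delta_ig_j\le\beta_1$ for $i\notin\Xi(j)$. Write $(w_{\Xi(j)},z_{-\Xi(j)})$ for the sample equal to $w$ on $\Xi(j)$ and to $z$ elsewhere, and set
\[
F(z,w)=\frac1N\sum_jg_j(w_{\Xi(j)},z_{-\Xi(j)}),\qquad \Psi(z)=\E F(z,W)-F(z,z).
\]
Changing the training data on $\Xi(j)$ one vertex at a time gives $\ell_j(z,w)\le g_j(w_{\Xi(j)},z_{-\Xi(j)})+|\Xi(j)|\beta_2$. Therefore
\begin{equation}\label{eq:swap}
\Phi\le\bar d\beta_2+\Psi .
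\end{equation}

\paragraph{The tail.}
Changing $z_i$ moves $g_j(w_{\Xi(j)},z_{-\Xi(j)})-g_j(z)$ by at most $B$ if $i\in\Xi(j)$, and by at most $2\beta_1$ otherwise. So $\Delta_i\Psi\le d_iB+2(1-d_i)\beta_1\le c_i$. By Lemma~\ref{lem}(b), the Azuma--Hoeffding inequality applies to the martingale $M_k=\nu_k\Psi$ with $r_k=p_k^\top c$. By Lemma~\ref{lem}(a),
\[
\sum_kr_k^2=\sum_{i,j}\Gamma_{ij}c_ic_j\le\sum_{i,j}\Gamma_{ij}\frac{c_i^2+c_j^2}{2}\le\frac{\sum_ic_i^2}{1-\alpha}.
\]
Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
\Psi(Z)\le\E\Psi(Z)+t_\delta/2 .
\end{equation}

\paragraph{The mean.}
Extend $F$ bilinearly to signed measures by integration, so that $\E\Psi(Z)=F(\nu_0,\nu_0)-\E F(\nu_N,\nu_N)$. Redraw $Z_k$ independently given $Z_1^{k-1}$, let $\nu_k'$ be the resulting conditional law, and put $\sigma_k=\nu_k-\nu'_k$. Given $Z_1^{k-1}$, the measures $\nu_k,\nu'_k$ are i.i.d.\ with mean $\nu_{k-1}$. Thus $\E F(\sigma_k,\sigma_k)=2\E F(\nu_k,\nu_k)-2\E F(\nu_{k-1},\nu_{k-1})$, and
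\[
\E\Psi(Z)=-\frac12\sum_k\E F(\sigma_k,\sigma_k).
\]
Let $z,z'$ differ only at $i$, and put $u=F(z,\cdot)-F(z',\cdot)$. Only the terms $j$ with $i\notin\Xi(j)$ contribute to $u$. Each is at most $\beta_1/N$ in absolute value and depends only on the coordinates in $\Xi(j)$. So $\Delta_iu=0$, and $\Delta_lu\le2\beta_1d_l$ for all $l$. Lemma~\ref{lem}(b), applied first to $u$ and then to $F(\cdot,\sigma_k)$, gives
\[
\Delta_iF(\cdot,\sigma_k)\le2\beta_1\sum_{l\ne i}p_k(l)d_l,
\qquad
|F(\sigma_k,\sigma_k)|\le2\beta_1\sum_ld_l\sum_{i\ne l}p_k(l)p_k(i).
\]
Sum over $k$, and use Lemma~\ref{lem}(a) together with $\Gamma_{ll}\ge p_l(l)^2=1$:
\begin{equation}\label{eq:mean}
\E\Psi(Z)\le\beta_1\sum_ld_l\sum_{i\ne l}\Gamma_{li}\le\frac{\alpha}{1-\alpha}\,\bar d\beta_1 .
\end{equation}
Inequalities \eqref{eq:swap}, \eqref{eq:tail} and \eqref{eq:mean} prove \eqref{eq:new}.

\paragraph{From \eqref{eq:new} to \eqref{eq:old}.}
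For $\alpha\le1/2$ this is immediate from $\beta_1\le\beta_2$. Let $\delta\le7/8$, so that $\log(1/\delta)\ge1/8$. We may assume $t_\delta<B-\beta_1$, since otherwise \eqref{eq:old} follows from $\Phi\le B$. We have $c_i\ge2\beta_1+d_i(B-\beta_1)$, and so $c_i^2\ge8\beta_1d_i(B-\beta_1)$. Summing over $i$ gives $t_\delta^2\ge2\bar d\beta_1(B-\beta_1)/(1-\alpha)$. Hence
\[
\frac{\bar d\beta_1}{1-\alpha}\le\frac{t_\delta^2}{2(B-\beta_1)}\le\frac{t_\delta}2,
\]
and \eqref{eq:new} implies \eqref{eq:old}.\qed

\subsection{Proof of Proposition \ref{prop:false}}
In both examples $\Xi(i)=\{i\}$, so $d_i=1/N$ and $\bar d=1$. Labels and predictions lie in $[0,1]$, the loss is $|\hat y-y|$, and $B=1$. Under $\mathbb D$ the features are deterministic and the labels are binary. Off the support, the kernels $\kappa_i$ ignore the other features and round the other labels.

\paragraph{Part 1.}
Fix $\pi\in(\delta,1)$. With probability $\pi$ let the labels be i.i.d.\ Bernoulli$(1/4)$, and otherwise i.i.d.\ Bernoulli$(3/4)$. Given the other labels, each label equals $1$ with probability in $[1/4,3/4]$. So $\max_{i,j}I_{ij}\le1/2$.

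Let the algorithm always predict $0$. Then $\beta_1=\beta_2=0$, and \eqref{eq:old} would give $\Phi\le2\sqrt{\log(1/\delta)/N}$. The risk is $1/4+(1-\pi)/2$, while in the first component of the mixture the training error converges in probability to $1/4$. So \eqref{eq:old} fails with probability at least $\pi-o(1)$, which exceeds $\delta$ for large $N$.

\paragraph{Part 2.}
Split $N=8n$ vertices into $n$ blocks of eight, and let the feature of a vertex be the number of its block. The blocks are independent. Within a block, the labels form a Markov chain that starts from a fair bit and flips with probability $\epsilon=1/56$ at each step.

Put $q=(1-\epsilon)^2/((1-\epsilon)^2+\epsilon^2)$. An interior label equals $1$ with conditional probability $1-q$, $1/2$ or $q$, according as zero, one or two of its neighbors equal $1$. Its row of $I$ therefore sums to $2q-1$. The row of an endpoint sums to $1-2\epsilon$. So $\alpha<1$, and $\alpha$ does not depend on $n$.

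Given feature $x$, let the algorithm predict the average of the training labels at the eight vertices of block $x$. Then $\beta_1=\beta_2=1/8$ and $c_i\le1/2$. For $\delta=\exp(-(1-\alpha)/(256n))$ we get $t_\delta\le1/8$. If \eqref{eq:old} held with probability at least $1-\delta$, we would have
\begin{equation}\label{eq:claim}
\mathbb P(\Phi\le3/8)\ge1-e^{-(1-\alpha)/(256n)}.
\end{equation}
Each test label is a fair bit, so the risk is $1/2$. The average training loss on a block is at most $1/2$, and is $0$ if its labels are constant. Thus $\Phi\le3/8$ requires at least $n/4$ nonconstant blocks. Each block is nonconstant with probability at most $7\epsilon=1/8$, so the Azuma--Hoeffding inequality gives $\mathbb P(\Phi\le3/8)\le e^{-n/32}$. The right side of \eqref{eq:claim} is of order $1/n$, which is a contradiction for large $n$.\qed

\medskip
In the second example $\E\Phi\ge7/16$, whereas $2\bar d\beta_2=1/4$. So it also refutes the estimate $\E\Phi\le2\bar d\beta_2$ used in the original proof.

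\end{document}
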